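# Strongly Polynomial Robust Planning at Every Discount Factor using Submodular Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact solution of robust Markov decision processes (MDPs). For norm-ball uncertainty, the known strongly polynomial algorithms need a fixed discount factor. We show that an $n$-state robust MDP with total-variation balls of a common radius reduces to at most $2n-1$ ordinary MDPs, whatever the radius and the discount factor. With strongly polynomial linear programming, this gives a strongly polynomial algorithm. The result extends to average costs and to $\ell_\infty$ balls. For arbitrary submodular uncertainty sets, we give an exact algorithm whose operation count is polylogarithmic in the horizon and independent of the costs and probabilities. At a fixed discount, the adversary's policy iteration takes $\Theta(n)$ steps in the worst case on submodular sets, but can take $2^{\Omega(\sqrt n)}$ steps on general polytopes.

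## 1 Introduction

**Robust MDPs.** A robust MDP has a set $\mathcal S$ of $n\ge2$ states and $m$ state-action pairs (Iyengar, 2005; Nilim and El Ghaoui, 2005). At state $s$ the agent chooses an action $a$ and pays $c(s,a)$. An adversary then picks the law of the next state from a set $\mathcal U_{sa}$. For a discount factor $\gamma$, *solving* the problem means finding $w\in\mathbb R^{\mathcal S}$ and $g\in\mathbb R$ with

$$
w(s)+g=\min_a\Big\{c(s,a)+\gamma\max_{p\in\mathcal U_{sa}}p\cdot w\Big\}\quad\forall s,\qquad \max_s w(s)=0. \tag{1}
$$

For $\gamma<1$ the solution is unique, and the robust value is $v^*=w+g/(1-\gamma)$. For $\gamma=1$, $g$ is the optimal worst-case average cost. In both cases the minimising actions form an optimal policy.

An algorithm is *strongly polynomial* if it uses $\mathrm{poly}(n,m)$ arithmetic operations and comparisons, on numbers of size polynomial in the input size.

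**Submodular uncertainty.** Tossou, Basu and Dimitrakakis (2019) place a confidence bound on every subset of next states. They observe that the bound is submodular, so the extremal transition law is found by sorting the states and enforcing one chain of constraints. Their analysis also groups differences of values into dyadic scales. We apply these two ideas to exact robust planning, and do not use their regret bound.

Write $p(C)=\sum_{j\in C}p(j)$. For a monotone submodular $f$ with $f(\emptyset)=0$, let

$$B(f)=\{p:\ p(\mathcal S)=f(\mathcal S),\ \ p(C)\le f(C)\ \ \forall C\subseteq\mathcal S\}.$$

The *diameter* of a set is the largest value of $\frac12\|p-q\|_1$ over its points $p,q$.

**Definition 1 (Submodular robust MDP).** A robust MDP is *submodular* if each $\mathcal U_{sa}$ is $B(f_{sa})$, with $f_{sa}(\mathcal S)=1$ and $f_{sa}$ given by a value oracle. Let $d_{sa}$ be the diameter of $\mathcal U_{sa}$, and put

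$$
\beta_{sa}=\min_j f_{sa}(\{j\}),\qquad \beta=\min_{s,a}\beta_{sa},\qquad \kappa=\frac{\gamma\max_{s,a}d_{sa}}{1-\gamma+\gamma\beta}.
$$

We allow every $\gamma\in[0,1)$, and also $\gamma=1$ when $\beta>0$.

**Exact algorithms.** Ye (2011) proved that policy iteration is strongly polynomial for MDPs at a fixed discount. Hansen, Miltersen and Zwick (2013) extended this to turn-based games. Such proofs have three parts:

1. Bound the error of a policy by the worst mistake it makes.
2. Show that the error falls at rate $\gamma$, so that this mistake disappears.
3. Count the possible mistakes.

In a robust MDP the adversary has exponentially many choices, which obstructs the third part. Asadi et al. (2026a) overcame this for $\ell_\infty$ balls, with $O(n^4\log^2n)$ adversary iterations at a fixed discount. Asadi et al. (2026b) added $\ell_1$ balls. Zhong and Ye (2026) improved these bounds and covered interval, weighted $\ell_1$ and Wasserstein sets. All these strongly polynomial bounds fix the discount.

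For an arbitrary discount, Suilen and Pérez (2026) solve robust MDPs with explicit polytopes in time polynomial in the bit length. OpenAI (2026) gives strongly polynomial linear programming, which covers ordinary MDPs at every discount. Robust control has two opposing players, so it is not directly covered. To our knowledge, strong polynomiality at an arbitrary discount was open even for total-variation balls of a common radius, a standard model in robust reinforcement learning (Shi et al., 2023).

**Our Contributions.**

- We settle this question for total-variation and $\ell_\infty$ balls of a common radius in the whole simplex. With unrelated radii, we decide $g\le\theta$ in strongly polynomial time (Theorem 1, Section 3).
- We solve every submodular robust MDP with $\mathrm{poly}(n,m,\log(2+\kappa))$ operations, where $\kappa\le1/(1-\gamma)$ (Theorem 2, Section 3).
- At a fixed discount, we bound the adversary's policy iteration by $O(n)$ steps for all submodular sets, and show that this is tight (Theorems 2 and 3).
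- We show that policy iteration is not strongly polynomial for general polytopes, even at $\gamma=1/2$ (Theorem 4, Section 4).

Section 5 states what remains open. Full proofs are in the Appendix.

## 2 Methodology

### 2.1 Describing the Uncertainty Sets by Subsets

Let $\bar p$ be a nominal law and $\rho\in[0,1]$ a radius. The following sets are submodular.

*Total variation.* The ball $\frac12\|p-\bar p\|_1\le\rho$ has $f(C)=\min\{1,\bar p(C)+\rho\}$ for $C\neq\emptyset$.

*Intervals.* The laws with $0\le l\le p\le u$ have $f(C)=l(C)+\min\{(u-l)(C),\,1-l(\mathcal S)\}$. This includes $\ell_\infty$ balls.

*Concave distortions.* Take $f(C)=\varphi(\bar p(C))$ for $C\ne\emptyset$, where $\varphi\ge0$ is concave and nondecreasing with $\varphi(1)=1$. This includes conditional value-at-risk and the Bernstein sets of Tossou et al.

Both kinds of ball contain $(1-\rho)\bar p+\rho\mathbf e_j$ for every unit vector $\mathbf e_j$. Hence

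$$
\beta_{sa}\ge\rho_{sa},\qquad d_{sa}\le2\rho_{sa}\ \text{ (total variation)},\qquad d_{sa}\le n\rho_{sa}\ \ (\ell_\infty). \tag{2}
$$

### 2.2 Constructing a Stopping Model

A *stopping model* consists of costs $c$ and monotone submodular functions $h_{sa}$ with $h_{sa}(\emptyset)=0$ and $\alpha_{sa}:=h_{sa}(\mathcal S)<1$. Its value $w^*$ is the fixed point of the monotone contraction

$$Tw(s)=\min_a\Big\{c(s,a)+\max_{q\in B(h_{sa})}q\cdot w\Big\}.$$

Its *ratio* compares the mass the adversary can move with the mass that stops:

$$\kappa(h)=\max_{s,a}\frac{\operatorname{diam}B(h_{sa})}{1-\alpha_{sa}}.$$

The direct choice $h=\gamma f$ has ratio at most $\gamma/(1-\gamma)$. We reduce the ratio by treating mass sent to the worst state as stopped. Removing a common transition in this way is classical (Ross, 1968; see also Akian and Gaubert, 2013).

For total variation we take

$$h_{sa}(C)=\gamma\min\{\bar p_{sa}(C),\,1-\rho_{sa}\}. \tag{3}$$

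This uses the known decomposition of a total-variation worst case into a maximum and a conditional value-at-risk (Jiang and Guan, 2018).

In general we guess the worst state $t$, choose numbers $0\le b_{sa}\le\beta_{sa}$, and take

$$h^t_{sa}(C)=\gamma\Big[f_{sa}(C\cup\{t\})-f_{sa}(\{t\})+\big(f_{sa}(\{t\})-b_{sa}\big)\mathbb 1\{t\in C\}\Big]. \tag{4}$$

### 2.3 Sorting and Solving

An order $\sigma=(\sigma_1,\dots,\sigma_n)$ *sorts* $w$ if $w(\sigma_1)\ge\d\dots\ge w(\sigma_n)$. Its greedy row is

$$q^\sigma_{sa}(\sigma_k)=h_{sa}(\{\sigma_1,\dots,\sigma_k\})-h_{sa}(\{\sigma_1,\dots,\sigma_{k-1}\}).$$

This row maximises $q\cdot w$ whenever $\sigma$ sorts $w$ (Fact A). A single order therefore describes the adversary at all $m$ pairs.

Let $w^\sigma$ be the optimal value of the ordinary MDP with rows $q^\sigma_{sa}$. Computing the value of an ordinary MDP with explicit rows of mass below one is called an *MDP solve*.

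> **Algorithm 1: Sort and Solve**
>
> 1. Choose any order $\sigma$.
> 2. Compute $w^\sigma$. If $Tw^\sigma=w^\sigma$, return it.
> 3. Replace $\sigma$ by an order that sorts $w^\sigma$, and go to line 2.

This is the strategy iteration of Hoffman and Karp (1966), with the adversary as the improving player. With one action per state and $h=\gamma f$, it is the policy iteration for robust Markov chains of Asadi et al. (2026a). Gimbert and Horn (2008) also improve permutations to solve stochastic games. Our contribution here is the bound on the number of rounds.

### 2.4 Accelerating the Rounds

When the ratio is large, we compute a better vector before sorting. Let

$$\ell_{sa}(j)=h_{sa}(\mathcal S)-h_{sa}(\mathcal S\setminus\{j\})$$

be the least value of $q(j)$ on $B(h_{sa})$. Put

$$\lambda_{sa}=\alpha_{sa}-\ell_{sa}(\mathcal S),\qquad K=\max_{s,a}\frac{\lambda_{sa}}{1-\alpha_{sa}}.$$

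Let $\nu$ be the least integer with $2^\nu\ge1+K$, found by doubling. Define $\Phi(u)$ as the solution $w$ of

$$w(s)=\min_a\Big\{c(s,a)+\max_{q\in B(h_{sa})}(q-\ell_{sa})\cdot u+\ell_{sa}\cdot w\Big\}.$$

Evaluating $\Phi$ takes one sort and one MDP solve.

> **Algorithm 2: Accelerated Sort and Solve**
>
> 1. Choose any order $\sigma$.
> 2. Compute $w^\sigma$ and $R=2^\nu\|\Phi(w^\sigma)-w^\sigma\|_\infty$. If $R=0$, return $w^\sigma$.
> 3. Use Fact C to find $x$ within $2^{-2\nu-3}$ of the fixed point of $F(x)=(\Phi(w^\sigma+Rx)-w^\sigma)/R$ on $[-1,1]^n$.
> 4. Replace $\sigma$ by an order that sorts $w^\sigma+Rx$, and go to line 2.

## 3 Theoretical Analysis

**Theorem 1 (Norm balls at every discount).** Suppose the sets $\mathcal U_{sa}$ are all total-variation balls, or all $\ell_\infty$ balls, in the whole simplex. Let $\gamma\in[0,1]$, with positive radii if $\gamma=1$.

1. If the radii are equal, (1) can be solved with at most $2n-1$ MDP solves for total variation, and with $O(n^3\log n)$ for $\ell_\infty$.
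2. For arbitrary radii and a given $\theta$, the same number of solves decides whether $g\le\theta$.

Both tasks have deterministic strongly polynomial algorithms.

**Theorem 2 (General submodular sets).** Consider any submodular robust MDP.

1. For $\gamma<1$, Algorithm 1 with $h=\gamma f$ returns $v^*$ after $O\big(\frac n{1-\gamma}\log\frac2{1-\gamma}\big)$ rounds.
2. Equation (1) can be solved with $\mathrm{poly}(n,\log(2+\kappa))$ MDP solves. In total this takes $\mathrm{poly}(n,m,\log(2+\kappa))$ operations and oracle calls, on numbers of polynomial size when the data are rational.

Part 2 is strongly polynomial for all submodular sets when $1-\gamma\ge2^{-\mathrm{poly}(n)}$. By (2), it is also strongly polynomial at every discount for balls whose radii differ by a factor of at most $2^{\mathrm{poly}(n)}$.

**Proof Sketch.** We measure an order by its largest inversion,

$$G(\sigma)=\max_{k\le l}\big(w^*(\sigma_l)-w^*(\sigma_k)\big)\ge0.$$

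The next two lemmas hold in any stopping model with ratio at most $\bar\kappa$.

***Removing the discount.*** The agent optimises exactly in each round. Only the mass that the adversary can move carries the previous error forward.

**Lemma 1 (Contraction).** If $\tau$ sorts $w^\sigma$, then $w^\sigma\le w^\tau\le w^*$ and

$$\|w^*-w^\tau\|_\infty\le\frac{\bar\kappa}{1+\bar\kappa}\,\|w^*-w^\sigma\|_\infty.$$

Model (3) has ratio at most one, so its error halves in each round for all $\gamma$ and $\rho$.

***Removing the bit length.*** The error of an order is controlled by a difference of two optimal values.

**Lemma 2 (Errors and inversions).** For every order, $\|w^*-w^\sigma\|_\infty\le\bar\kappa\,G(\sigma)$. If $\sigma$ sorts $u$, then $G(\sigma)\le\max(w^*-u)-\min(w^*-u)$.

These differences occupy few dyadic scales. Bounding the length of geometric sequences is also the method used for discrete Newton algorithms (Goemans, Gupta and Jaillet, 2017).

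**Lemma 3 (Counting scales).** Let $D_1,\dots,D_k$ be positive differences of coordinates of a vector in $\mathbb R^n$, with $D_{i+1}\le D_i/2$. Then $k\le n-1$.

For model (3), $G$ halves every two rounds, which gives the bound $2n-1$. Algorithm 2 halves $G$ in every round. Appendix B gives the details.

## 4 Worst-case Analysis

We use two families of robust Markov chains, that is, robust MDPs with one action per state.

**Ladder.** In this family the adversary finds one useful transition per round. It shows that the linear counts in Theorems 1 and 2 are tight for Algorithm 1, up to constant factors at a fixed discount.

**Theorem 3 (Linear lower bound).** Let $n\ge4$, $\gamma\in(0,1)$ and $\rho\in(0,1/2]$. There is an $n$-state chain with total-variation radius $\rho$, and an initial order, for which Algorithm 1 takes $n-2$ rounds. This holds both for model (3) and for $h=\gamma f$.

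**Slow power.** On a general polytope, policy iteration alternates between choosing maximising rows and evaluating them. It is polynomial in the bit length at a fixed discount (see Suilen and Pérez, 2026). Our second family shows that the dependence on bit length cannot be removed.

**Theorem 4 (General polytopes).** For each integer $r\ge4$ there is a robust Markov chain with $\gamma=1/2$ and $O(r^2)$ states on which policy iteration can take at least $2^{r-1}$ steps. Only one row is uncertain, and it is described by $O(r^2)$ linear constraints.

Thus a short description by inequalities does not ensure fast termination. Submodularity does, although it permits exponentially many facets.

## 5 Conclusion

With submodular uncertainty, an order of the states determines the adversary. Progress can then be charged to the scales of $n$ optimal values. For norm balls, the adversary's mass on the worst state also supplies a contraction that does not depend on the discount. Together these facts give strongly polynomial robust planning for total-variation and $\ell_\infty$ balls of a common radius.

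We have not removed $\log\kappa$ in general. Balls restricted to prescribed successor sets can encode turn-based stochastic games (Asadi et al., 2026a), so doing so would solve those games in strongly polynomial time. For unrestricted balls with unrelated radii, we obtain strong polynomiality only for the threshold problem. Costs that depend on the next state are outside our model.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $f_{sa}$, $h_{sa}$ | Set functions of the robust MDP and of a stopping model |
| $\alpha_{sa}$ | Row mass in a stopping model |
| $\kappa$, $\kappa(h)$ | Ratios of the robust MDP and of a stopping model |
| $w^*$, $w^\sigma$ | Value of a stopping model, and its value under order $\sigma$ |
| $G(\sigma)$ | Largest inversion of $w^*$ in $\sigma$ |
| $\lVert\cdot\rVert$ | Maximum norm |

A scalar added to a vector is added to every coordinate. We often use the following fact: if $T$ is a monotone contraction and $u\le Tu$, then $u$ is at most the fixed point of $T$. The same holds with the inequalities reversed.

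## Appendix B. Proofs of Section 3 (Theoretical Analysis)

### B.1 Bounding the Number of Rounds

Two rows $q^*,q\in B(h_{sa})$ can be written as

$$q^*=\mu+x,\qquad q=\mu+y,\qquad \mu=\min(q^*,q). \tag{5}$$

Here $x,y\ge0$ have the same mass $\delta=\frac12\|q^*-q\|_1\le\bar\kappa(1-\alpha_{sa})$. The vector $\mu\ge0$ has mass $\alpha_{sa}-\delta$.

**Proof of Lemma 1.** Let $T_\sigma$ be the Bellman operator with rows $q^\sigma$. Since $T_\sigma\le T$, every order satisfies $w^\sigma\le w^*$. By Fact A,

$$w^\sigma=T_\sigma w^\sigma\le Tw^\sigma=T_\tau w^\sigma,$$

so $w^\sigma\le w^\tau$.

Put $e=w^*-w^\sigma$ and $e'=w^*-w^\tau$. Choose $s$ maximising $e'$, and an action $a$ that is optimal at $s$ for $T_\tau$. Let $q=q^\tau_{sa}$, let $q^*$ maximise $q^*\cdot w^*$ over $B(h_{sa})$, and apply (5).

The row $q$ is greedy for $w^\sigma$, so $x\cdot w^\sigma\le y\cdot w^\sigma\le y\cdot w^\tau$. Therefore

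$$
\begin{aligned}
\|e'\|&\le q^*\cdot w^*-q\cdot w^\tau
=\mu\cdot e'+x\cdot w^*-y\cdot w^\tau\\
&\le\mu\cdot e'+x\cdot e
\le(\alpha_{sa}-\delta)\|e'\|+\delta\|e\|.
\end{aligned}
$$

Rearranging gives $\|e'\|\le\frac{\delta}{1-\alpha_{sa}+\delta}\|e\|\le\frac{\bar\kappa}{1+\bar\kappa}\|e\|$. ∎

**Proof of Lemma 2.** Define $z(\sigma_k)=\max_{l\ge k}w^*(\sigma_l)$. Then $\sigma$ sorts $z$, and $0\le z-w^*\le G(\sigma)$.

Choose $s$ maximising $e=w^*-w^\sigma\ge0$, and an action $a$ that is optimal at $s$ for $T_\sigma$. Take $q=q^\sigma_{sa}$, and $q^*$ as above. Fact A gives $(q^*-q)\cdot z\le0$. By (5),

$$(q^*-q)\cdot w^*\le(x-y)\cdot(w^*-z)\le\delta\,G(\sigma).$$

Hence $\|e\|\le(q^*-q)\cdot w^*+q\cdot e\le\delta G(\sigma)+\alpha_{sa}\|e\|$, which proves the first claim.

If $\sigma$ sorts $u$ and $i$ precedes $j$, then $u(i)\ge u(j)$. Thus $w^*(j)-w^*(i)\le(w^*-u)(j)-(w^*-u)(i)$, which proves the second claim. ∎

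**Proof of Lemma 3.** Represent each $D_i$ by an edge between two coordinates with that difference. These edges are distinct. On a cycle, the triangle inequality would make the longest edge at most the sum of the others. The halving condition makes that finite sum strictly smaller. So the edges form a forest on $n$ vertices. ∎

**Lemma 4 (Rounds of Algorithm 1).** Suppose the integer $L\ge1$ satisfies $\bar\kappa\big(\frac{\bar\kappa}{1+\bar\kappa}\big)^{L-1}\le\frac12$. Then Algorithm 1 returns $w^*$ within $1+(n-1)L$ rounds. One may take $L=1+\lceil(1+\bar\kappa)\ln(2+2\bar\kappa)\rceil$, and $L=2$ if $\bar\kappa\le1$.

**Proof.** Let $G_k$ and $E_k$ be the largest inversion and the error in round $k$. Every error vector is nonnegative, so Lemma 2 gives $G_{k+1}\le E_k\le\bar\kappa G_k$. With Lemma 1,

$$G_{k+L}\le E_{k+L-1}\le\Big(\frac{\bar\kappa}{1+\bar\kappa}\Big)^{L-1}E_k\le\frac{G_k}2.$$

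By Lemma 3, the $n$ numbers $G_1,G_{1+L},\dots,G_{1+(n-1)L}$ cannot all be positive. When $G_k=0$, the error is zero and the algorithm stops. The general choice of $L$ follows from $\frac{\bar\kappa}{1+\bar\kappa}\le\exp\big(-\frac1{1+\bar\kappa}\big)$. ∎

**Lemma 5 (Rounds of Algorithm 2).** Algorithm 2 returns $w^*$ within $n$ rounds, using $\mathrm{poly}(n,\log(2+\kappa(h)))$ MDP solves.

**Proof.** *Step 1: Comparing the ratios.* All rows in $B(h_{sa})$ dominate $\ell_{sa}$, so the diameter is at most $\lambda_{sa}$. Each $\ell_{sa}(j)$ is attained by a greedy row with $j$ last. Hence $q(j)-\ell_{sa}(j)$ is at most the diameter, for every row $q$. Summing over $j$ gives

$$\kappa(h)\le K\le n\kappa(h).$$

*Step 2: $\Phi$ is a contraction.* Let $D=\|\Phi(u)-\Phi(u')\|$. Exchanging $u$ and $u'$ if necessary, choose $s$ with $\Phi(u)(s)-\Phi(u')(s)=D$. An action $a$ that is optimal at $s$ for $\Phi(u')$ gives

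$$D\le\lambda_{sa}\|u-u'\|+(\alpha_{sa}-\lambda_{sa})D.$$

Thus $D\le\frac K{1+K}\|u-u'\|\le(1-2^{-\nu})\|u-u'\|$. Substitution shows that the fixed point of $\Phi$ is $w^*$.

*Step 3: Each round halves $G$.* Suppose $R>0$. The map $F$ has the same contraction factor as $\Phi$, and $\|F(0)\|=2^{-\nu}$. So $F$ maps $[-1,1]^n$ into itself, and Fact C applies. By Lemma 2 and Step 1,

$$R\le2^{\nu+1}\|w^\sigma-w^*\|\le2^{2\nu+1}G(\sigma).$$

The vector sorted in line 4 is therefore within $G(\sigma)/4$ of $w^*$. By Lemma 2, the next order has largest inversion at most $G(\sigma)/2$. By Lemma 3, the algorithm stops within $n$ rounds.

*Step 4: Cost.* Each round makes $\mathrm{poly}(n,\nu)$ queries of $\mathrm{poly}(n,\nu)$ bits. We answer a query with one MDP solve and round the answer by bisection. Only the order passes from one round to the next, so bit lengths do not accumulate. ∎

### B.2 Proofs of Theorems 1 and 2

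**Step 1: Relating the two models.** The function (4) is monotone and submodular, with mass $\alpha_{sa}=\gamma(1-b_{sa})$. Its greedy row for $\sigma$ is $\gamma(p-b_{sa}\mathbf e_t)$, where $p$ is the greedy row of $f_{sa}$ after moving $t$ to the front of $\sigma$.

By Fact A, $B(h^t_{sa})$ has diameter at most $\gamma d_{sa}$. Moreover, for every $u$,

$$\gamma b_{sa}u(t)+\max_{q\in B(h^t_{sa})}q\cdot u\ \le\ \gamma\max_{p\in\mathcal U_{sa}}p\cdot u, \tag{6}$$

with equality when $u(t)=\max u$.

For model (3), $\gamma f_{sa}(C)=\gamma\rho_{sa}+h_{sa}(C)$ on nonempty sets. Hence, for every $u$,

$$\gamma\rho_{sa}\max u+\max_{q\in B(h_{sa})}q\cdot u=\gamma\max_{p\in\mathcal U_{sa}}p\cdot u. \tag{7}$$

Each row of (3) is obtained by deleting mass $\gamma\rho_{sa}$ from $\gamma\bar p_{sa}$. Its diameter is thus at most $\gamma\rho_{sa}\le1-\alpha_{sa}$. So (3) has ratio at most one, for arbitrary radii.

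**Step 2: Solving (1).** Take every $b_{sa}=\beta$. All rows then have mass $\alpha=\gamma(1-\beta)<1$, and $\kappa(h^t)\le\kappa$. Let $w^t$ be the value of this stopping model.

Suppose $M:=w^t(t)=\max w^t$. Equality in (6) shows that

$$w=w^t-M,\qquad g=(1-\alpha)M \tag{8}$$

solves (1). Conversely, let $(w,g)$ solve (1), and choose $t$ with $w(t)=0$. Equality in (6) shows that $w^t=w+g/(1-\alpha)$, and this vector attains its maximum at $t$. So trying all $t$ finds a solution whenever one exists.

For $\gamma<1$, existence follows from contraction. If $\beta>0$, then $\|w^t\|\le\max|c|/\beta$ uniformly in $\gamma$. The solutions (8) then stay bounded as $\gamma\uparrow1$, and any limit point solves (1) at $\gamma=1$.

For total variation with a common radius, no guess is needed. By (7), formula (8) applies to the value $w^*$ of model (3), with $M=\max w^*$ and $\alpha=\gamma(1-\rho)$.

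**Step 3: Deciding a threshold.** Now take $b_{sa}=\beta_{sa}$ and costs $c-\theta$. Denote the operator by $T^{t,\theta}$ and its fixed point by $w^{t,\theta}$. Let $(w,g)$ solve (1). We claim that

$$g\le\theta\iff w^{t,\theta}(t)\le0\ \text{ for every }t.$$

Suppose $\theta<g$, and choose $t$ with $w(t)=0$. Equality in (6) gives $w^{t,g}=w$. Raising all costs by $g-\theta$ raises every value by at least that amount. Hence $w^{t,\theta}(t)>0$.

Suppose $\theta\ge g$. For any $t$, put $u=w-w(t)$. Since $u(t)=0$ and $w(t)\le0$, inequality (6) gives

$$T^{t,\theta}u\le u+(g-\theta)+(1-\gamma)w(t)\le u.$$

Therefore $w^{t,\theta}(t)\le u(t)=0$, which proves the claim.

For total variation, (7) shows that $w$ is the value of model (3) with costs $c-g$. With costs $c-\theta$, every value of that model is strictly decreasing in $\theta$. So $g\le\theta$ exactly when all these values are nonpositive.

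**Step 4: Counting.** For total variation, either task needs one stopping model of ratio at most one. Lemma 4 gives $2n-1$ solves.

For $\ell_\infty$, either task needs $n$ stopping models. By (2), each has ratio at most $n$. Lemma 4 gives $O(n^3\log n)$ solves in total.

Theorem 2(1) is Lemma 4 with $\bar\kappa=\gamma/(1-\gamma)$. Theorem 2(2) follows from Step 2 and Lemma 5.

Finally, an MDP solve is the linear program

$$\max\ \sum_sw(s)\quad\text{subject to}\quad w(s)\le c(s,a)+q_{sa}\cdot w\quad\forall(s,a).$$

In Algorithm 1, its transition entries are differences of values of $h$, and have polynomial size. For Algorithm 2, sizes are controlled by Step 4 of Lemma 5. Fact B now gives the stated operation counts. ∎

## Appendix C. Proofs of Section 4 (Worst-case Analysis)

### C.1 Proof of Theorem 3

Take states $z,o,0,1,\dots,N$, with $N=n-3$, and put $\alpha=\gamma(1-\rho)$. The states $z,o,0$ have nominal self-loops, with costs $1-\alpha$, $0$ and $1-\alpha$. In model (3), their values are $1,0,1$ under every order.

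A state $i\ge1$ moves nominally to $i-1$, $o$ and $z$ with probabilities $\rho$, $\rho$ and $1-2\rho$. Its cost is $-\gamma(1-2\rho)-\eta$. Choose $\eta>0$ so small that the numbers

$$x_0=1,\qquad x_i=\gamma\rho x_{i-1}-\eta\quad(1\le i\le N)$$

are all positive.

Whenever $z$ precedes $o$, the greedy row at $i$ deletes the later of $i-1$ and $o$. The value at $i$ is then $\gamma\rho\,w^\sigma(i-1)-\eta$ if $i-1$ precedes $o$, and $-\eta$ otherwise.

Start with an order beginning $z,o$. By induction, round $k$ has value $x_i$ at each $i<k$ and value $-\eta$ at each $i\ge k$. This is a fixed point only when $k=N+1=n-2$.

For $h=\gamma f$, every greedy row gains the same term $\gamma\rho\mathbf e_{\sigma_1}$. This shifts $w^\sigma$ by a constant, so the orders and the number of rounds are unchanged. ∎

### C.2 Proof of Theorem 4

We encode an approximate power function whose exponent is close to one. The gadget in Step 1 adapts the recursion of minima and sums of Allamigeon et al. (2018). In this proof, put

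$$J=3r,\quad R_j=2^{2^j},\quad R=R_J,\quad \Lambda=2^{J+1},\quad \varepsilon=2^{-r},\quad X=R^\varepsilon.$$

**Step 1: Approximating a geometric mean.** Let $a,b>0$ have ratio in $[1/R,R]$. For $j=J,\dots,2$, update

$$(a,b)\leftarrow\Big(R_{j-2}\min(a,b),\ \frac{a+b}{2R_{j-2}}\Big).$$

An update takes a ratio in $[1/R_j,R_j]$ to a ratio in $[1/R_{j-1},R_{j-1}]$. It multiplies the product by a number in $[1/2,1]$.

Let $M(a,b)$ be the smaller of the two final numbers. Their ratio is at most $4$. So, in terms of the original inputs,

$$\sqrt{ab/\Lambda}\le M(a,b)\le\sqrt{ab}.$$

**Step 2: Approximating a power.** Define $H_0(u)=1$ and $H_{i+1}(u)=M(u,H_i(u))$. For $u\in[1/R,1]$, induction gives $u^{1-2^{-i}}/\Lambda\le H_i(u)\le u^{1-2^{-i}}$. Step 1 applies at each stage, because $1/R\le1/\Lambda\le H_i(u)/u\le R$. Thus $H=H_r$ satisfies

$$u^{1-\varepsilon}/\Lambda\le H(u)\le u^{1-\varepsilon}\qquad(1/R\le u\le1). \tag{9}$$

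It is computed from the inputs $u$ and $1$ by $O(r^2)$ gates. Each gate is a minimum or a nonnegative linear combination.

**Step 3: Building the polytope.** Give the output weight one, and propagate weights backwards. A minimum gate splits its weight arbitrarily between its inputs. A linear gate sends each input its weight times that input's coefficient. Each node has the total weight it receives.

These rules define a polytope with $O(r^2)$ nonnegative variables and constraints. Let $x$ and $y$ be the weights of the inputs $u$ and $1$. Then $xu+y\ge H(u)$ for all $u\ge0$. Equality holds when each minimum gate selects a smaller input.

For $u\in[1/R,1]$, every minimiser of $xu+y$ has $x\le u^{-\varepsilon}\le X$ and $y\le1$, by (9). We may therefore add the constraints $x\le X$ and $y\le1$ without changing these minimisers.

**Step 4: Building the chain.** The uncertain state $s$ has cost zero. It returns to itself with probability $x/(4X)$, and enters an absorbing state of value $-1$ with probability $y/(4X)$.

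Each variable of the polytope, multiplied by a sufficiently small constant, is the probability of entering its own absorbing state of value zero. One more such state receives the remaining mass. This describes a polytope of transition laws by $O(r^2)$ constraints.

If the current value at $s$ is $-u$, policy iteration chooses $(x,y)$ minimising $xu+y$. The next value is $-u'$, where

$$u'=\frac{y}{8X-x}.$$

**Step 5: Bounding the progress.** Let $u\le1$, and suppose that $z=u(2\Lambda)^{-1/\varepsilon}$ is at least $1/R$. From $xu+y=H(u)\le Xu$ we get $u'<u$, so $-u$ is not the optimal value. By (9),

$$y\ge H(z)-xz\ge2zu^{-\varepsilon}-zu^{-\varepsilon}\ge z.$$

Hence $u'\ge z/(8X)$. For $r\ge4$, this gives

$$\log_2(u/u')\le2^r(3r+2)+3+2^{2r}\le2^{2r+1}.$$

The same bound holds for $\log_2(u/z)$.

Start with a row that is greedy at $u=1$. Since $\log_2R=2^{3r}$, the condition $z\ge1/R$ holds for the first $2^{r-1}$ steps. Each of these steps strictly changes the value. ∎

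## Appendix D. Useful Existing Definitions and Results

A set function $h$ is *submodular* if $h(A)+h(C)\ge h(A\cup C)+h(A\cap C)$ for all $A,C$.

**Fact A (Edmonds, 1970).** Let $h$ be monotone and submodular, with $h(\emptyset)=0$. Then $B(h)$ is the convex hull of its greedy rows, which are nonnegative. If $\sigma$ sorts $w$, then $q^\sigma$ maximises $q\cdot w$ over $B(h)$.

**Fact B (OpenAI, 2026).** Linear programs with rational data can be solved by a deterministic strongly polynomial algorithm.

**Fact C (OpenAI, 2026, Theorem 8; as stated in Suilen and Pérez, 2026, Theorem 10).** Let $\nu,k\ge0$ be integers. Let $F:[-1,1]^n\to[-1,1]^n$ contract the maximum norm by the factor $1-2^{-\nu}$. Suppose an oracle evaluates $F$ at dyadic points to any requested precision. A deterministic algorithm finds a dyadic point within $2^{-k}$ of the fixed point. Apart from the oracle's own work, its bit complexity is polynomial in $n+\nu+k$, including all query and answer bits.

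Facts B and C come from a recent preprint. Fact B is used only to implement an MDP solve, and Fact C only for Algorithm 2. The solve counts in Theorem 1, together with Theorems 2(1), 3 and 4, depend on neither.
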